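\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CI}{\mathcal{C}_{\mathrm{I}}}
\newcommand{\CII}{\mathcal{C}_{\mathrm{II}}}
\newcommand{\CIII}{\mathcal{C}_{\mathrm{III}}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\title{An Outer Bound for State-Dependent Broadcast Channels,\\ Tight for Binary-Input Symmetric Channels\\ with Uniform Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the three classes of two-receiver discrete memoryless broadcast channels with noncausal state at the encoder that were considered by Nagananda, Murthy and Kishore: private messages (Class I), messages known to the unintended receivers (Class II), and confidential messages (Class III). We give a single-letter outer bound, with bounded auxiliary alphabets, that holds for every channel in all three classes and is contained in their outer bounds for Classes I and II. It comes from choosing the joint law of the two outputs anew at each channel use. We then consider channels in which receiver $t$ observes $X+S_t$ through a symmetric channel on a finite abelian group. If the input is binary and $S_1-S_2$ is uniform, the bound is tight for every pair of symmetric channels. The three classes then have the same capacity region, which has a closed form and is achieved with zero leakage. For uniform $S_1-S_2$ on larger groups, we obtain the capacity region of all three classes under either of two explicit conditions on the noise. For an arbitrary interference law and two identical permutation-symmetric channels, we determine the Class II capacity region. This closes the gap left by Khisti, Erez, Lapidoth and Wornell for noisy binary multicast to two receivers.
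\end{abstract}

\section{Introduction}\label{sec:intro}
The broadcast channel (BC) was introduced by Cover \cite{Cover}. For two receivers, the standard inner bound is Marton's \cite{Marton}, and outer bounds were given by Sato \cite{Sato} and by Nair and El Gamal \cite{NE}, among others. Marton's bound is now known to be suboptimal in general \cite{HLL}. A characterization of the capacity region appears in \cite{SalekSmith}, but its auxiliary alphabets are unbounded. Regions that can be evaluated are known only for particular families of channels.

Suppose now that the channel has a state known noncausally to the encoder, as in the problem of Gel'fand and Pinsker \cite{GP}. Steinberg \cite{Steinberg} gave bounds for the degraded BC, and Steinberg and Shamai \cite{SS} extended Marton's bound. The capacity region is known for Gaussian channels with additive interference \cite{KSS,SS}, for deterministic channels \cite{KFM}, and for semideterministic channels \cite{LW}. In each of these three cases, the state can be revealed to at least one receiver without enlarging the region. For discrete channels with two noisy receivers this can fail, and a different converse is needed.

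Nagananda, Murthy and Kishore \cite{NMK} treated this problem together with two variants. In one, each receiver knows the other's message, as in \cite{KS}. In the other, each message must be hidden from the other receiver, as in \cite{LMSY}. They stated inner and outer bounds for the three classes. For Class II their bounds differ by the entropy of the auxiliary variable. Class II is closely tied to the transmission of a common message. There, even for two identical binary symmetric channels (BSCs) with additive interference, the bounds of Khisti, Erez, Lapidoth and Wornell \cite{KELW} do not meet in general.

\subsection{Main contributions}
We prove an outer bound for general channels and show that it is tight for families of channels with two noisy, uninformed receivers. In these families receiver $t$ observes $X+S_t$ through a symmetric channel $W_t$ on a finite abelian group.
\begin{enumerate}
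\item \emph{All three classes, general channels.} Theorem~\ref{thm:outer} is a single-letter outer bound with cardinality bounds. For every channel it is contained in the Class I and Class II outer bounds of \cite{NMK}.
\item \emph{All three classes, uniform interference.} Let $S_1-S_2$ be uniform. Theorem~\ref{thm:cap} gives the capacity regions of all three classes for every pair of binary-input symmetric channels. It does the same on every finite abelian group, provided that the likelihood ratios satisfy an explicit bound or the two erasure probabilities sum to at least one. In these cases the three regions coincide, so message side information gives no gain and confidentiality costs no rate.
\item \emph{Class II, arbitrary interference.} Theorem~\ref{thm:II} gives the sum capacity when $W_2$ is permutation-symmetric and $W_1$ is more capable, and the whole region when in addition $W_1=W_2$. It shows that the rate achieved in \cite{KELW} for noisy binary multicast is optimal. Theorem~\ref{thm:arc} gives some further boundary points for binary inputs.
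\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results and compares them with earlier work. Achievability is proved in Section~\ref{sec:ach} and the converses in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{app:cover} contains a covering argument used by the encoder.

\section{System model and notation}\label{sec:model}
All alphabets are finite and logarithms are to base $2$. We write $h$ for the binary entropy function and $\alpha*p=\alpha(1-p)+(1-\alpha)p$. The blocklength is $N$, the time index is $n$, and $t\in\{1,2\}$ indexes the receivers. We abbreviate $Z^n=(Z_1,\dots,Z_n)$ and $Z_{n+1}^N=(Z_{n+1},\dots,Z_N)$.

The channel $p(y_1,y_2|x,s)$ is memoryless, with marginals $p_t(y_t|x,s)$. The state $S$, denoted $W$ in \cite{NMK}, is i.i.d.\ with law $p(s)$. The messages $M_1,M_2$ are uniform, have rates $R_1,R_2$, and are independent of each other and of $S^N$. Put $M=(M_1,M_2)$. The encoder, which may be stochastic, maps $(M,S^N)$ to $X^N$. Receiver $t$ must recover $M_t$ with vanishing average error probability.
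\begin{itemize}
\item In Class I, receiver $t$ observes only $Y_t^N$.
\item In Class II, it also knows the other message.
\item Class III is Class I with the constraints $I(M_1;Y_2^N)=o(N)$ and $I(M_2;Y_1^N)=o(N)$.
\end{itemize}
The capacity regions are the closures of the sets of achievable pairs, and
\[
\CIII\subseteq\CI\subseteq\CII .
\]
A code has \emph{zero leakage} if $I(M_1;Y_2^N,M_2)=I(M_2;Y_1^N,M_1)=0$.

Let $G$ be a finite abelian group. A channel $W$ with input alphabet $G$ is \emph{invariant} under a permutation $\tau$ of $G$ if some permutation $\tau'$ of its outputs satisfies $W(\tau'y|\tau a)=W(y|a)$ for all $a,y$. We call $W$ \emph{symmetric} if it is invariant under all translations, and \emph{permutation-symmetric} if it is invariant under all permutations. Every additive-noise channel on $G$ is symmetric. The $|G|$-ary symmetric and erasure channels are permutation-symmetric. For $|G|=2$ both notions describe the binary-input output-symmetric channels.

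A \emph{symmetric dirty-paper BC} has input $X\in G$, state $S=(S_1,S_2)\in G^2$, and
\[
p_t(y_t|x,s)=W_t(y_t|x+s_t),\qquad t=1,2,
\]
where $W_1$ and $W_2$ are symmetric. Put $D=S_1-S_2$. We say that the \emph{interference is uniform} if $D$ is uniform on $G$.

For a random vector $A\in G^k$, let $f_t(A)=I(A;Y)$, where $Y$ is the output of $k$ uses of $W_t$ with input $A$. All rows of $W_t$ have the same entropy $\nu_t$, so $H(Y)=f_t(A)+k\nu_t$. The function $f_t$ is concave in the law of $A$ and is unchanged by constant shifts of $A$. It is therefore maximized by the uniform law, with value $kC_t$, where $C_t$ is the capacity of $W_t$. If $U$ is uniform on $G^k$ and independent of $A$, and $Y'$ is the output for the input $U+A$, then
\begin{equation}\label{eq:dither}
I(U;Y')=kC_t-f_t(A).
\end{equation}
If the law of $\bar A$ is the average of the $k$ marginals of $A$, then memorylessness and concavity give
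\begin{equation}\label{eq:avg}
f_t(A)\le kf_t(\bar A).
\end{equation}
For $|G|=2$ we write $g_t(\alpha)=f_t(A)$ with $A\sim\mathrm{Bernoulli}(\alpha)$. For a BSC with crossover probability $p_t$, this is $g_t(\alpha)=h(\alpha*p_t)-h(p_t)$.

\section{Main results}\label{sec:results}

\subsection{Class I, II and III channels: inner and outer bounds}
Consider a symmetric dirty-paper BC. For a law $P$ of $(A,B)$ on $G^2$, put $\delta(P)=\log|G|-H(A-B)$ and define the two points
\begin{align}
\rho_1(P)&=\bigl(C_1-f_1(A)-\delta(P),\ C_2-f_2(B)\bigr),\label{eq:rho1}\\
\rho_2(P)&=\bigl(C_1-f_1(A),\ C_2-f_2(B)-\delta(P)\bigr).\label{eq:rho2}
\end{align}
The region \emph{generated} by a set of points consists of the nonnegative pairs that are dominated coordinatewise by a point of its convex hull. Let $\Rin$ be the region generated by \eqref{eq:rho1}--\eqref{eq:rho2} as $P$ ranges over all laws on $G^2$.

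\begin{theorem}\label{thm:inner}
For every symmetric dirty-paper BC with uniform interference, $\Rin\subseteq\CIII$. Deterministic encoders with zero leakage suffice.
\end{theorem}
The proof is in Section~\ref{sec:pfinner}.

The outer bound applies to an arbitrary state-dependent BC. A \emph{coupling} is a kernel $K(y_1,y_2|x,s)$ with marginals $p_t(y_t|x,s)$. Fix two functions $E_t=e_t(Y_t)$, called \emph{labels}, and a law $\pi$ for $(E_1,E_2)$. Let $\mathcal K$ be the set of couplings under which $(E_1,E_2)$ has law $\pi$ for every $(x,s)$, and assume that $\mathcal K$ is nonempty. Unless we say otherwise the labels are constant, and then $\mathcal K$ is the set of all couplings. For a law $P$ on $\mathcal X\times\mathcal S$, define
\begin{equation}\label{eq:J}
J(P)=\min_{K\in\mathcal K}I(Y_1;Y_2)-I_\pi(E_1;E_2),\qquad (X,S,Y_1,Y_2)\sim P(x,s)K(y_1,y_2|x,s).
\end{equation}
Since $\mathcal K$ is compact, the minimum is attained and $J$ is continuous. Let $\Rout$ be the set of nonnegative pairs that satisfy
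\begin{align}
R_t&\le I(V_t;Y_t)-I(V_t;S),\qquad t=1,2,\label{eq:o1}\\
R_t&\le I(V;Y_t),\qquad t=1,2,\label{eq:o2}\\
R_1+R_2&\le I(V;Y_1)+I(V;Y_2)-I(V;S)+\sum_vp(v)\,J(p_{XS|V=v})\label{eq:o3}
\end{align}
for some law $p(s)p(v,v_1,v_2,x|s)p(y_1,y_2|x,s)$ with $|\mathcal V|\le|\mathcal X||\mathcal S|+2$ and $|\mathcal V_t|\le|\mathcal X||\mathcal S|$.

\begin{theorem}\label{thm:outer}
For every state-dependent BC, and every choice of labels and $\pi$ with $\mathcal K\neq\emptyset$, we have $\CII\subseteq\Rout$. Hence $\Rout$ also contains $\CI$ and $\CIII$.
\end{theorem}
The proof is in Section~\ref{sec:pfouter}. The minimizing coupling in \eqref{eq:o3} may differ for each value of $V$.

\subsection{Class I, II and III channels: capacity under uniform interference}

\begin{theorem}\label{thm:cap}
Consider a symmetric dirty-paper BC with uniform interference, and suppose that one of the following holds.
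\begin{enumerate}[(a)]
\item $|G|=2$.
\item There are finite $\kappa_1,\kappa_2\ge1$ with $(\kappa_1-1)(\kappa_2-1)\le4$ such that $W_t(y|a)\le\kappa_tW_t(y|a')$ for all $t,y,a,a'$.
\item Each $W_t$ is a symmetric channel whose output is then replaced by a separate erasure symbol, independently with probability $\epsilon_t$, and $\epsilon_1+\epsilon_2\ge1$.
\end{enumerate}
Then
\[
\CI=\CII=\CIII=\Rin=\Rout .
\]
In case (c), $\Rout$ is formed with the erasure indicators as labels, and with the law $\pi$ under which at least one output is always erased.
\end{theorem}
The proof is in Section~\ref{sec:pfcap}. In the binary case the optimization over $P$ can be carried out.

\begin{corollary}\label{cor:bin}
Let $|G|=2$, let $W_1,W_2$ be symmetric, and let the interference be uniform. The capacity region of each of the three classes is generated by the two curves
\begin{equation}\label{eq:curves}
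\bigl(C_1-1+h(\alpha),\ C_2-g_2(\alpha)\bigr),\qquad
\bigl(C_1-g_1(\alpha),\ C_2-1+h(\alpha)\bigr),\qquad 0\le\alpha\le\tfrac12 .
\end{equation}
For BSCs with $0\le p_1\le p_2<\frac12$, it is generated by the point $(0,1-h(p_2))$ and the curve
\begin{equation}\label{eq:bsc}
\bigl(h(\alpha)-h(p_1),\ 1-h(\alpha*p_2)\bigr),\qquad 0\le\alpha\le\tfrac12 ,
\end{equation}
and time division achieves the whole region if and only if
\begin{equation}\label{eq:td}
(1-2p_2)^2\bigl(1-h(p_1)\bigr)\le1-h(p_2).
\end{equation}
\end{corollary}
The proof is in Section~\ref{sec:pfcor}.

\subsection{Class II channels: arbitrary interference}
Recall that $W_1$ is \emph{more capable} than $W_2$ if $f_1(A)\ge f_2(A)$ for every law of $A$ on $G$.

\begin{theorem}\label{thm:II}
Consider a symmetric dirty-paper BC with any law of $(S_1,S_2)$. If $W_2$ is permutation-symmetric and $W_1$ is more capable than $W_2$, then
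\[
\max_{\CII}\,(R_1+R_2)=C_1+C_2-f_2(D).
\]
If moreover $W_1=W_2$, then
\[
\CII=\bigl\{(R_1,R_2)\in[0,C_1]^2:\ R_1+R_2\le2C_1-f_1(D)\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:arc}
Consider a symmetric dirty-paper BC with $|G|=2$ and $\Pr(D=1)=q\le\frac12$. Let $\mu\ge1$, and let $\alpha$ maximize $h-\mu g_2$ on $[0,\frac12]$. If $\alpha\le q$ and $h(\alpha)-\mu g_2(\alpha)\ge1-C_1$, then the pair
\[
\bigl(C_1-h(q)+h(\alpha),\ C_2-g_2(\alpha)\bigr)
\]
belongs to $\CII$ and maximizes $R_1+\mu R_2$ over $\CII$.
\end{theorem}
The direct parts of these theorems are proved in Section~\ref{sec:achII}, and the converses in Section~\ref{sec:convII}.

\subsection{Discussion}
On the curve \eqref{eq:bsc}, the encoder quantizes a shifted version of $D^N$ with Hamming distortion $\alpha$. Receiver 1 loses the rate $1-h(\alpha)$ of the quantizer, and receiver 2 sees the quantization error as extra noise. Condition \eqref{eq:td} shows that this improves on time division only when the better channel is very clean. By Pinsker's inequality, $1-h(p_2)\ge(1-2p_2)^2/(2\ln2)$, while $1-h(0.05)<1/(2\ln2)$. So under uniform interference, time division is optimal in all three classes whenever $0.05\le p_1\le p_2<\frac12$.

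A converse that reveals the state to a receiver cannot give Corollary~\ref{cor:bin}. Take BSCs with $0<p_1<p_2<\frac12$. If one receiver knows the state, the encoder cancels the interference at the other, and the informed receiver removes its own. Superposition coding then achieves $(g_1(\alpha),C_2-g_2(\alpha))$. For $\mu=C_1/C_2$, the maximum of $R_1+\mu R_2-\mu C_2$ is therefore at least $\max_\alpha[g_1(\alpha)-\mu g_2(\alpha)]$. This is positive, because $g_2$ is a strictly convex function of $g_1$ on $0\le\alpha\le\frac12$ by Mrs.\ Gerber's lemma \cite{WZ}. With uninformed receivers, Corollary~\ref{cor:bin} gives the value $\max_\alpha[h(\alpha)-h(p_1)-\mu g_2(\alpha)]$. The bracket vanishes at $\alpha=\frac12$, and $h(\alpha)-h(p_1)<g_1(\alpha)$ for $\alpha<\frac12$. The second maximum is thus strictly smaller than the first.

Theorem~\ref{thm:II} settles the noisy binary multicast problem of \cite[Sec.~III-A]{KELW}. There $Y_t=X\oplus S_t\oplus Z_t$ with $Z_t\sim\mathrm{Bernoulli}(p)$ and $S_1\oplus S_2\sim\mathrm{Bernoulli}(q)$, and the common-message capacity $C_0$ is shown to satisfy
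\[
1-\tfrac12h(q*p)-\tfrac12h(p)\ \le\ C_0\ \le\ 1-\tfrac12h(q)-\tfrac12h(p).
\]
A common-message code of rate $R$ gives a Class II code with rates $(R,R)$, by sending the modular sum of the two messages. Theorem~\ref{thm:II} therefore gives $2C_0\le2(1-h(p))-(h(q*p)-h(p))$, and so
\[
C_0=1-\tfrac12h(q*p)-\tfrac12h(p)\qquad\text{for all $p$ and $q$.}
\]

\subsection{Relation to past work}
The region $\Rout$ lies inside the outer bounds of \cite[Theorems 3.2, 3.3, 3.5 and 3.8]{NMK} for every channel. The first of these consists of \eqref{eq:o1} alone. In the other three, take $U=(X,S)$ and let any other auxiliary variable be constant. The resulting regions contain the rectangle $R_t\le I(X,S;Y_t)$, which contains every pair that satisfies \eqref{eq:o2}. On a symmetric dirty-paper BC all four bounds admit the pair $(C_1,C_2)$. To see this, let $X$ be uniform and independent of $S$, and in the first bound take $V_t=X+S_t$.

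The Class I outer bounds of Khosravi-Farsani and Marvasti \cite[Theorem 4]{KFM} and of Lapidoth and Wang \cite[Proposition 4]{LW} remain valid with an informed receiver. By the discussion above, they are strictly loose for all BSCs with $0<p_1<p_2<\frac12$ and uniform interference. The closest earlier capacity result is \cite[Proposition 3]{LW}, which is the Class I case of \eqref{eq:bsc} with $p_1=0$.

Theorem~\ref{thm:outer} builds on several known ideas. The freedom to choose a coupling is due to Sato \cite{Sato}. Bounding two conditional output entropies by their joint entropy, with a fixed noise coupling, is the method of \cite{KELW}. Our auxiliary variables, and the reduction to deterministic strategies, are those of \cite{GP}. For Class I and a fixed coupling, a closely related bound follows by giving both outputs to one receiver and applying Steinberg's outer bound for degraded channels \cite{Steinberg}. Our bound also covers Class II, and its coupling depends on the past outputs and the future states. Adapting an auxiliary channel to a conditional input law has a precedent in the dependence balance bounds of Hekstra and Willems \cite{HW}.

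For Class I, the rates in Theorem~\ref{thm:inner} also follow from the inner bound of \cite{SS,NMK}, so Theorem~\ref{thm:cap} shows that this bound is tight on our channels. The code is of the quantize-and-shift type used for binary dirty paper \cite{ZSE,BCW,PZ}. In the form given here, the interference also acts as a one-time pad.

For Class II, further inner bounds and capacity results, including those for degraded channels, are given in \cite{OS,AOJ,SC}. For a common message, see also \cite{NEC}. Under uniform interference with $C_1,C_2>0$, neither output is a degraded version of the other, since all pairs $(x+s_1,x+s_2)$ can occur.

For Class III, achievable rates in related secrecy models are given in \cite{LZL,GCP}. We do not use the inner bound of \cite[Theorem 3.6]{NMK}, which fails as stated. With no state, constant $U$, and $V_1=V_2=X=Y_1=Y_2$ a uniform bit, it admits the pair $(1,0)$, although the two receivers have the same observation.

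\section{Proofs of achievability theorems}\label{sec:ach}
Throughout this section the channel is a symmetric dirty-paper BC. A \emph{split} of length $k$ is a pair of maps $a,b:G^k\to G^k$ with $a(d)-b(d)=d$ for all $d$. Its rates are the nonnegative numbers
\[
r_1=C_1-\tfrac1kf_1\bigl(a(D^k)\bigr),\qquad r_2=C_2-\tfrac1kf_2\bigl(b(D^k)\bigr).
\]

\begin{lemma}\label{lem:split}
For every split, $(r_1,r_2)\in\CII$. If the interference is uniform, then $[0,r_1]\times[0,r_2]\subseteq\CIII$, with deterministic encoders and zero leakage.
\end{lemma}
\begin{proof}
Treat each block of $k$ channel uses as one symbol, and write $\mathbf S_1,\mathbf S_2,\mathbf D$ for the interference vectors in a block.

For the first claim, let the encoder map $u\in G^k$ to $\mathbf X=u+a(\mathbf D)-\mathbf S_1$. Then $\mathbf X+\mathbf S_1=u+a(\mathbf D)$ and $\mathbf X+\mathbf S_2=u+b(\mathbf D)$. This defines a memoryless BC without state, with input $u$. If each receiver of such a channel knows the other's message, then for any input law the pair of mutual informations $(I(U;\mathbf Y_1),I(U;\mathbf Y_2))$ is in the capacity region \cite{KS}. For uniform $U$ this pair is $(kr_1,kr_2)$, by \eqref{eq:dither}.

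For the second claim, encode $M_1$ and $M_2$ by two separate codes over $G^k$. If their symbols in a block are $u_1$ and $u_2$, put
\[
\mathbf T=\mathbf D-u_1+u_2,\qquad \mathbf X=u_1+a(\mathbf T)-\mathbf S_1 .
\]
Then
\[
\mathbf X+\mathbf S_1=u_1+a(\mathbf T),\qquad \mathbf X+\mathbf S_2=u_2+b(\mathbf T).
\]
Given any message pair, the vectors $\mathbf T$ of the different blocks are independent and uniform. So receiver $t$ sees a memoryless channel from $u_t$ whose law does not involve the other message. By \eqref{eq:dither} and the channel coding theorem, it can decode at any rate below $r_t$. Moreover, the law of $Y_t^N$ given $(M_1,M_2)$ depends only on $M_t$. Since the messages are independent, the leakage is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{sec:pfinner}
Let $P$ have rational entries, and let $k$ be a multiple of their denominators. By Appendix~\ref{app:cover} there is a set $\Lambda\subseteq G^k$ with $\log|\Lambda|\le k\delta(P)+O(\log k)$ such that each $d\in G^k$ can be written as
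\[
d=\lambda(d)+a'(d)-b'(d),
\]
where $\lambda(d)\in\Lambda$ and $(a'(d),b'(d))$ has joint type $P$. Use the split $a=\lambda+a'$, $b=b'$.

Every value of $b$ has type $P_B$, so \eqref{eq:avg} gives $f_2(b(D^k))\le kf_2(B)$. Next let $L=\lambda(D^k)$, and let $Y$ be the output of $W_1$ for the input $a(D^k)$. Then
\[
f_1\bigl(a(D^k)\bigr)\le H(L)+I\bigl(a'(D^k);Y\,\big|\,L\bigr)\le\log|\Lambda|+kf_1(A).
\]
The last step applies shift invariance and \eqref{eq:avg} for each value of $L$.

The rates of the split are thus nonnegative and at least $\rho_1(P)-o(1)$ in each coordinate. By Lemma~\ref{lem:split}, the coordinatewise positive part of $\rho_1(P)$ lies in $\CIII$. Continuity extends this to all $P$, and exchanging the receivers gives the same for $\rho_2(P)$. Time sharing with independent submessages preserves zero leakage and yields $\Rin$. \qed

\subsection{Direct parts of Theorems~\ref{thm:II} and~\ref{thm:arc}}\label{sec:achII}
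For Theorem~\ref{thm:II}, take $k=1$. The split $(a,b)=(0,-d)$ has rates $(C_1,C_2-f_2(D))$, because $f_2(-D)=f_2(D)$ by permutation symmetry. The split $(a,b)=(d,0)$ has rates $(C_1-f_1(D),C_2)$. Lemma~\ref{lem:split} and time sharing give the stated rates.

For Theorem~\ref{thm:arc}, fix $\eta>0$. The rate--distortion function of a Bernoulli$(q)$ source at Hamming distortion $\alpha\le q$ is $h(q)-h(\alpha)$. So for large $k$ there is a map $a$ with at most $2^{k(h(q)-h(\alpha)+\eta)}$ values such that $b(D^k)=a(D^k)-D^k$ has expected weight at most $k(\alpha+\eta)$. Then
\[
f_1\bigl(a(D^k)\bigr)\le H\bigl(a(D^k)\bigr)\le k\bigl(h(q)-h(\alpha)+\eta\bigr).
\]
The function $g_2$ is concave and symmetric about $\frac12$, so \eqref{eq:avg} gives $f_2(b(D^k))\le kg_2(\min\{\alpha+\eta,\frac12\})$. Apply Lemma~\ref{lem:split} and let $\eta\to0$. The stated pair is nonnegative, since $h(\alpha)\ge1-C_1$ by hypothesis. \qed

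\section{Proofs of converse theorems}\label{sec:conv}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:pfouter}
In this proof $S_n$ is the whole state at time $n$. Take a sequence of Class II codes with rates $(R_1,R_2)$ and vanishing error probability. Each code fixes the law of $(M,S^N,X^N)$.

\medskip\noindent\emph{Construction of the outputs.}
We define a joint law for the two output sequences, one time step after another. Suppose that $Y_1^{n-1}$ and $Y_2^{n-1}$ have been defined, and put
\[
T_n=(M,Y_1^{n-1},Y_2^{n-1},S_{n+1}^N).
\]
For each value $\theta$ of $T_n$ with positive probability, let $P_{n,\theta}$ be the law of $(X_n,S_n)$ given $T_n=\theta$. This law is determined by the earlier steps. Choose $K_{n,\theta}\in\mathcal K$ attaining the minimum in $J(P_{n,\theta})$. Given $(M,S^N,X^N,Y_1^{n-1},Y_2^{n-1})$, draw $(Y_{1,n},Y_{2,n})$ from $K_{n,T_n}(\cdot,\cdot|X_n,S_n)$.

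Under this conditioning, $Y_{t,n}$ has law $p_t(\cdot|X_n,S_n)$. Hence for each $t$ the law of $(M,S^N,X^N,Y_t^N)$ is the same as on the real channel, and so is the error probability of receiver $t$. Under the same conditioning the label pair has law $\pi$. The label pairs are therefore i.i.d.\ and independent of $M$, which gives
\begin{equation}\label{eq:labels}
I(Y_1^N;Y_2^N|M)\ge NI_\pi(E_1;E_2).
\end{equation}
By the choice of $K_{n,\theta}$,
\begin{equation}\label{eq:choice}
H(Y_{1,n},Y_{2,n}|T_n)+I_\pi(E_1;E_2)=H(Y_{1,n}|T_n)+H(Y_{2,n}|T_n)-\mathbb E\,J(P_{n,T_n}).
\end{equation}

\medskip\noindent\emph{An identity.}
For any sequence $Z^N$ jointly distributed with $(M,S^N)$,
\begin{equation}\label{eq:tele}
H(Z^N|M)=\sum_{n=1}^N\Bigl[H(Z_n|M,Z^{n-1},S_{n+1}^N)+I(M,Z^{n-1},S_{n+1}^N;S_n)\Bigr].
\end{equation}
This is a form of Csisz\'ar's sum identity. To check it, put $F_n=H(Z^n,S_{n+1}^N|M)$. The chain rule gives
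\[
F_n-F_{n-1}=H(Z_n|M,Z^{n-1},S_{n+1}^N)-H(S_n|M,Z^{n-1},S_{n+1}^N).
\]
Sum over $n$, and use $F_N=H(Z^N|M)$ and $F_0=\sum_nH(S_n)$.

\medskip\noindent\emph{Rate bounds.}
Let $Q$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put
\[
(X,S,Y_t)=(X_Q,S_Q,Y_{t,Q}),\qquad V_t=(Q,M,Y_t^{Q-1},S_{Q+1}^N),\qquad V=(Q,T_Q).
\]
Then $S$ has law $p(s)$ and is independent of $Q$. Each $V_t$ is a function of $V$, and the law of $Y_t$ given $(V,X,S)$ is $p_t(\cdot|X,S)$. By Fano's inequality, there are $\varepsilon_N\to0$ with
\begin{equation}\label{eq:fano}
N(R_t-\varepsilon_N)\le I(M_t;Y_t^N|M_{3-t})\le I(M;Y_t^N)\le NH(Y_t)-H(Y_t^N|M).
\end{equation}
Applying \eqref{eq:tele} to $Z^N=Y_t^N$ gives $H(Y_t^N|M)=N[H(Y_t|V_t)+I(V_t;S)]$. Thus
\[
R_t-\varepsilon_N\le I(V_t;Y_t)-I(V_t;S)\le I(V;Y_t).
\]
Next use \eqref{eq:labels}, then \eqref{eq:tele} with $Z_n=(Y_{1,n},Y_{2,n})$, and then \eqref{eq:choice}:
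\begin{align*}
H(Y_1^N|M)+H(Y_2^N|M)&\ge H(Y_1^N,Y_2^N|M)+NI_\pi(E_1;E_2)\\
&=N\bigl[H(Y_1,Y_2|V)+I(V;S)+I_\pi(E_1;E_2)\bigr]\\
&=N\Bigl[H(Y_1|V)+H(Y_2|V)+I(V;S)-\sum_vp(v)J(p_{XS|V=v})\Bigr].
\end{align*}
Adding \eqref{eq:fano} for $t=1,2$ now gives \eqref{eq:o3} up to $2\varepsilon_N$. The right sides of \eqref{eq:o1}--\eqref{eq:o3} depend on the channel only through its marginals, so they may be evaluated with the real channel.

\medskip\noindent\emph{Cardinalities.}
Each inequality involves only one auxiliary variable. Apply the support lemma \cite[App.~C]{EK} to each variable separately, using $|\mathcal X||\mathcal S|-1$ functions to preserve $p(x,s)$. For $V_t$, also preserve $H(S|V_t)-H(Y_t|V_t)$. For $V$, also preserve $H(Y_1|V)$, $H(Y_2|V)$ and $H(S|V)+\sum_vp(v)J(p_{XS|V=v})$. Join the three new variables so that they are conditionally independent given $(X,S)$. The resulting laws lie in a compact set on which all the bounds are continuous. A convergent subsequence as $N\to\infty$ shows that $(R_1,R_2)\in\Rout$. The same compactness shows that $\Rout$ is closed. \qed

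\subsection{Proof of Theorem~\ref{thm:cap}}\label{sec:pfcap}
We first specialize $\Rout$ to a symmetric dirty-paper BC with any interference law. For a law $P$ of $(A,B)$ on $G^2$ and $\mu\ge1$, put
\[
\Phi_\mu(P)=H(A-B)-f_1(A)-\mu f_2(B).
\]
Define $J'(P)$ as in \eqref{eq:J}, using kernels $K(y_1,y_2|a,b)$ with marginals $W_1(y_1|a)$ and $W_2(y_2|b)$ and with label law $\pi$.

Let $(R_1,R_2)\in\Rout$. Put $A=X+S_1$ and $B=X+S_2$, so that $A-B=D$. Let $(A_v,B_v)$ have the law $P_v$ of $(A,B)$ given $V=v$. Since $H(Y_t)\le C_t+\nu_t$,
\[
I(V;Y_1)\le C_1-\sum_vp(v)f_1(A_v),\qquad I(V;Y_2)\le C_2-\sum_vp(v)f_2(B_v).
\]
Also $I(V;S)\ge H(D)-H(D|V)$. Finally $J(p_{XS|V=v})\le J'(P_v)$, because each kernel allowed in $J'$ defines a member of $\mathcal K$. Adding $\mu-1$ times \eqref{eq:o2}, with $t=2$, to \eqref{eq:o3} therefore gives
\begin{equation}\label{eq:key}
R_1+\mu R_2\le C_1+\mu C_2-H(D)+\sum_vp(v)\bigl[\Phi_\mu(P_v)+J'(P_v)\bigr].
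\end{equation}
We claim that in each of the three cases
\begin{equation}\label{eq:claim}
\Phi_\mu(P)+J'(P)\le\max_{P'}\Phi_\mu(P')\qquad\text{for all $P$ and all $\mu\ge1$.}
\end{equation}

\medskip\noindent\emph{Case (a).}
Use the product kernel $W_1(y_1|a)W_2(y_2|b)$, and let $f_{12}(P)=I(A,B;Y_1,Y_2)$ under it. Then $I(Y_1;Y_2)=f_1(A)+f_2(B)-f_{12}(P)$. So, on any group,
\begin{equation}\label{eq:prod}
\Phi_\mu(P)+J'(P)\le H(A-B)-\bigl[f_{12}(P)+(\mu-1)f_2(B)\bigr].
\end{equation}
Fix the law of $A-B$. Then $P$ is an affine function of the conditional law of $A$ given $A-B$, and the bracket is concave in $P$. Its minimum is thus attained when $A$ is a function of $A-B$.

For $|G|=2$ the only such functions are $d\mapsto c$ and $d\mapsto d+c$. The first makes $A$ constant and the second makes $B$ constant. With $\alpha=\Pr(A\ne B)$, the bracket equals $\mu g_2(\alpha)$ in the first case and $g_1(\alpha)$ in the second. Hence
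\begin{equation}\label{eq:binary}
\Phi_\mu(P)+J'(P)\le\max\bigl\{h(\alpha)-\mu g_2(\alpha),\ h(\alpha)-g_1(\alpha)\bigr\}.
\end{equation}
The two terms on the right are the values of $\Phi_\mu$ at those two laws. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Case (b).}
Given $P$, define
\[
c(y_1,y_2)=\operatorname{Cov}_P\bigl(W_1(y_1|A),W_2(y_2|B)\bigr),\qquad
K(y_1,y_2|a,b)=W_1(y_1|a)W_2(y_2|b)-c(y_1,y_2).
\]
The function $c$ sums to zero over either argument, so $K$ has the required marginals. To check that $K\ge0$, fix $(y_1,y_2)$ and put $m_t=\min_aW_t(y_t|a)$. The values of $W_t(y_t|\cdot)$ lie in $[m_t,\kappa_tm_t]$, so their standard deviation is at most $(\kappa_t-1)m_t/2$. By the Cauchy--Schwarz inequality,
\[
c(y_1,y_2)\le\tfrac14(\kappa_1-1)(\kappa_2-1)m_1m_2\le m_1m_2\le W_1(y_1|a)W_2(y_2|b).
\]
Averaging $K$ over $P$ gives $\mathbb E[W_1(y_1|A)]\,\mathbb E[W_2(y_2|B)]$. The outputs are thus independent, so $J'(P)=0$ and \eqref{eq:claim} holds.

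\medskip\noindent\emph{Case (c).}
Let $E_t=1$ if $Y_t$ is erased and $E_t=0$ otherwise. The law $\pi$ is
\[
\pi(0,0)=0,\quad\pi(0,1)=1-\epsilon_1,\quad\pi(1,0)=1-\epsilon_2,\quad\pi(1,1)=\epsilon_1+\epsilon_2-1 .
\]
Draw $(E_1,E_2)$ from $\pi$ independently of $(A,B)$. Draw the unerased output, if there is one, from its underlying channel. Given $(E_1,E_2)$, at least one output is constant, and the law of $Y_t$ depends only on $E_t$. So
\[
H(Y_1,Y_2)=H(E_1,E_2)+H(Y_1|E_1)+H(Y_2|E_2),
\]
that is, $I(Y_1;Y_2)=I_\pi(E_1;E_2)$. Again $J'(P)=0$ and \eqref{eq:claim} holds.

\medskip\noindent\emph{Conclusion.}
Under uniform interference $H(D)=\log|G|$. Then \eqref{eq:key} and \eqref{eq:claim} give
\[
R_1+\mu R_2\le\max_P\ (1,\mu)\cdot\rho_1(P),\qquad\mu\ge1 .
\]
The hypotheses are unchanged when the receivers are exchanged, so also $\mu R_1+R_2\le\max_P\,(\mu,1)\cdot\rho_2(P)$ for $\mu\ge1$. Up to scaling, these inequalities cover all positive weight vectors, and by continuity all nonnegative ones. The points \eqref{eq:rho1}--\eqref{eq:rho2} form a compact set. By the separating hyperplane theorem, $(R_1,R_2)$ is dominated by a point of its convex hull. Thus $\Rout\subseteq\Rin$, and Theorems~\ref{thm:inner} and~\ref{thm:outer} complete the proof. \qed

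\subsection{Proof of Corollary~\ref{cor:bin}}\label{sec:pfcor}
The curves \eqref{eq:curves} are $\rho_1(P)$ with $A$ constant and $\rho_2(P)$ with $B$ constant. The region they generate therefore lies in $\Rin$.

The quantity $h(\alpha)-g_t(\alpha)$ is the conditional entropy of the input of $W_t$ given its output. It is concave in $\alpha$ and symmetric about $\frac12$, so
\begin{equation}\label{eq:equiv}
h(\alpha)-g_t(\alpha)\le1-C_t .
\end{equation}
By \eqref{eq:key}, \eqref{eq:binary} and \eqref{eq:equiv}, every pair in $\CII$ satisfies, for $\mu\ge1$,
\[
R_1+\mu R_2\le\max\Bigl\{\mu C_2,\ \max_{0\le\alpha\le1/2}\bigl[C_1-1+h(\alpha)+\mu(C_2-g_2(\alpha))\bigr]\Bigr\}.
\]
The right side is attained on the first curve or at the endpoint $(0,C_2)$ of the second. The symmetric statement holds for the weights $(\mu,1)$. Separation, as above, proves the first assertion.

For BSCs with $p_1\le p_2$ we have $g_1\ge g_2$, and hence $h-\mu g_1\le h-g_2\le1-C_2$. The bound for the weights $(\mu,1)$ is then $\mu C_1$, which is attained at the endpoint $(C_1,0)$ of the first curve. So the second curve contributes only $(0,C_2)$, and the first curve is \eqref{eq:bsc}.

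Mrs.\ Gerber's lemma \cite{WZ} states that $h(\alpha*p)$ is a convex function of $h(\alpha)$ on $0\le\alpha\le\frac12$, and strictly convex if $0<p<\frac12$. So \eqref{eq:bsc} is the graph of a concave function. A second-order expansion at $\alpha=\frac12$ shows that its slope at $(C_1,0)$ is $-(1-2p_2)^2$. It therefore stays on or below the line through $(C_1,0)$ and $(0,C_2)$ if $(1-2p_2)^2\le C_2/C_1$. Otherwise it lies above that line near $(C_1,0)$. This is condition \eqref{eq:td}. \qed

\subsection{Converse parts of Theorems~\ref{thm:II} and~\ref{thm:arc}}\label{sec:convII}

\begin{lemma}\label{lem:subadd}
If $W_2$ is permutation-symmetric and $W_1$ is more capable than $W_2$, then $f_{12}(P)\ge f_2(A-B)$ for every law $P$ of $(A,B)$ on $G^2$.
\end{lemma}
\begin{proof}
Put $\Delta=A-B$, and let $Z$ be the output of $W_2$ for the input $\Delta$. By the concavity argument after \eqref{eq:prod}, we may assume that $A$ and $B$ are functions of $\Delta$. The chain rule gives
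\[
f_{12}(P)\ge I(B;Y_2)+I(A;Y_1|B).
\]
Given $B=b$ we have $A=\Delta+b$. Since $W_1$ is more capable and $f_2$ is shift invariant, $I(A;Y_1|B)\ge I(\Delta;Z|B)$.

For each $b$ with positive probability, draw $d_b$ from the law of $\Delta$ given $B=b$, independently of everything else. These laws have disjoint supports, because $B$ is a function of $\Delta$. So $b\mapsto d_b$ is injective and extends to a random permutation $\tau$ of $G$ that is independent of $(B,Y_2)$. Let $\tau'$ be the matching output permutation of $W_2$. Given $B=b$ and $\tau$, the variable $\tau'(Y_2)$ has law $W_2(\cdot|d_b)$. Averaging over $d_b$ shows that $(B,\tau'(Y_2))$ has the same law as $(B,Z)$. By data processing, $I(B;Y_2)\ge I(B;Z)$. Therefore
\[
f_{12}(P)\ge I(B;Z)+I(\Delta;Z|B)=I(\Delta;Z).\qedhere
\]
\end{proof}

For Theorem~\ref{thm:II}, let $Z$ be the output of $W_2$ for the input $D$, so that $V\to D\to Z$ is a Markov chain. Combine \eqref{eq:key} and \eqref{eq:prod} for $\mu=1$ with Lemma~\ref{lem:subadd}:
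\begin{align*}
R_1+R_2&\le C_1+C_2-I(V;D)-I(D;Z|V)\\
&\le C_1+C_2-I(V;Z)-I(D;Z|V)=C_1+C_2-f_2(D).
\end{align*}
The bounds $R_t\le C_t$ follow from \eqref{eq:o2}.

For Theorem~\ref{thm:arc}, the hypotheses and \eqref{eq:equiv} show that the right side of \eqref{eq:binary} is at most $h(\alpha)-\mu g_2(\alpha)$ for every $P$, where $\alpha$ now denotes the maximizer in the theorem. Then \eqref{eq:key} gives
\[
R_1+\mu R_2\le C_1-h(q)+h(\alpha)+\mu\bigl(C_2-g_2(\alpha)\bigr),
\]
which is the value at the stated pair. \qed

\section{Conclusions}\label{sec:concl}
Adapting the coupling of the outputs at each channel use gives an outer bound for all three classes of state-dependent broadcast channels. For symmetric dirty-paper channels with uniform interference, it equals the capacity region of every class when the input is binary, or when either noise condition of Theorem~\ref{thm:cap} holds. For identical permutation-symmetric channels, it gives the Class II region under any interference law.

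Two questions remain open within this family. We do not know whether $\Rin$ is the capacity region under uniform interference for every pair of symmetric channels on a larger group. For nonuniform interference, we have found only part of the Class II boundary when the channels differ, and we have not determined the regions of Classes I and III.

\appendix
\section{The covering used by the encoder}\label{app:cover}
Let $P$ be a joint type of length $k$ on $G^2$. Let $\mathcal D$ be the set of differences $a'-b'$ of pairs $(a',b')$ with joint type $P$. This set is nonempty and invariant under permutations of the coordinates, and all its members have type $P_{A-B}$. It is therefore the whole type class, and the standard bound on the size of a type class gives
\[
|\mathcal D|\ge(k+1)^{-|G|}\,2^{kH(A-B)} .
\]
Form $\Lambda$ from
\[
\ell=\Bigl\lceil\frac{|G|^k}{|\mathcal D|}\,\bigl(k\ln|G|+1\bigr)\Bigr\rceil
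\]
independent uniform elements of $G^k$. A fixed $d$ lies outside $\Lambda+\mathcal D$ with probability
\[
\bigl(1-|\mathcal D|/|G|^k\bigr)^{\ell}\le e^{-1}|G|^{-k}.
\]
By the union bound, some choice of $\Lambda$ satisfies $\Lambda+\mathcal D=G^k$. For this choice, $\log|\Lambda|\le\log\ell\le k\delta(P)+O(\log k)$.

\end{document}
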